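\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\bf A polynomial-time approximation scheme, in any dimension, for worst-case finite-horizon regions of attraction from Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the computational cost of certifying a finite-horizon Region of Attraction (RoA) from $N$ noise-free samples of a vector field on $\R^n$ and a Euclidean Lipschitz bound $M$. The RoA is the worst-case one, over a horizon $T$, for the differential inclusion generated by the data. The admissible and target sets are intersections of balls and half-spaces. For each fixed $\eps>0$, a deterministic algorithm either certifies a given interior state or establishes that it lies outside the RoA for the bound $(1+\eps)M$, in time polynomial in $n$, $N$, $MT$ and the input length. The exponent of $N$ is $O(\eps^{-2}\log(1/\eps))$, which is optimal up to logarithmic factors under the Gap Exponential Time Hypothesis. When $\log N\ll n$, semidefinite programs on moments of order two reach $\eps=O(\sqrt{\log(nN)/n})$ for every horizon, whereas reaching $\eps=c/\sqrt n$ is NP-hard.
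\end{abstract}

\section{Introduction}

Knowing which initial states are safely driven to a target is a basic requirement in the analysis of a nonlinear system. When no model is available, samples of the vector field and a Lipschitz bound still confine the velocity to a known set at every state. The states from which all trajectories of the resulting differential inclusion succeed form a guaranteed Region of Attraction (RoA). The question is then how to compute it.

Several convex methods work with this type of information. Piecewise affine Lyapunov functions are found on a tessellation of the state space, by second-order cone programming in~\cite{TLJ} and by linear programming in~\cite{KTGO}. Interval enclosures of the inclusion are propagated in~\cite{Djeumou}. Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO} approximate the finite-horizon RoA of the inclusion by adapting the moment Sum-of-Squares (SoS) hierarchy of~\cite{HK,KHJ}. At degree $d$, their Linear Matrix Inequalities (LMIs) grow like $\binom{2n+d+1}{d}$ in dimension $n$. They give no bound on the degree needed, and they leave scalability open.

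Another line of work counts samples. For instance, recovering a reachable set from trajectory endpoints can require exponentially many of them~\cite{Liu}. Such bounds do not say whether exploiting the samples \emph{already collected} must also take exponential time.

This paper shows that it need not, for ball and half-space constraints, provided that an arbitrarily small fixed inflation of the Lipschitz bound is tolerated. It also determines, up to logarithmic factors and under a standard complexity hypothesis, how the exponent of the running time depends on the inflation. To our knowledge, no earlier method for this problem combines a running time polynomial in the dimension with arbitrarily small conservatism.

The closest techniques come from a static problem, maximin dispersion, which asks for a point far from $N$ given ones. Convex relaxations and randomised approximation ratios $(1-O(\sqrt{\log N/n}))/2$ are given in~\cite{Haines,WX}. The latter work also proves NP-hardness on the ball, and exactness of the relaxation when the points leave a direction free. Gram matrices of successive iterates are the tool of performance estimation~\cite{DT,THG}, where they are exact once the dimension is at least the number of vectors involved. We borrow these ideas, along with random near-orthogonality~\cite{JL}, multiscale grids~\cite{HP}, graph search over states~\cite{DXCR} and the correction of approximate solutions of inclusions~\cite{Filippov}. The new difficulty is to treat entire trajectories with a purely multiplicative error, which must not grow with the horizon, the speed or the clustering of the data.

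Section~\ref{sec:data} states the problem and the results, and introduces a toy example. Section~\ref{sec:opt} constructs the algorithm. Section~\ref{sec:limits} returns to the example to prove the lower bounds. Two technical proofs are deferred to the appendices.

\medskip
\noindent{\bf Notation:} $\|\cdot\|$ denotes the Euclidean norm, and $[N]\triangleq\{1,\dots,N\}$. The canonical basis of $\R^n$ is $(e_j)$. Inequalities involving time derivatives hold almost everywhere. Running times count bit operations.

\section{Data-driven region of attraction}\label{sec:data}

\subsection{Problem statement}

Let $\dot x=f(x)$ be a system with an unknown vector field $f:\R^n\to\R^n$. A horizon $T>0$, an admissible set $X$ and a target set $X_T$ are given. An integer $\bar a\ge0$ is fixed throughout.

\begin{assumption}\label{asm:data}
A dataset $D=\{(x_i,y_i=f(x_i))\}_{i\in[N]}$, $N\ge1$, is available, together with $M>0$ and $a\in[-\bar aM,\bar aM]$ such that $x\mapsto f(x)+ax$ is $M$-Lipschitz.
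\end{assumption}

\begin{remark}
The setting of~\cite{KTO} is $a=0$. Allowing a known damping $a$ also covers systems such as leaky recurrent networks, which contract when $a>M$.
\end{remark}

\begin{assumption}\label{asm:sets}
$X$ and $X_T$ are finite intersections of closed balls and half-spaces. Each of these is written $\{g\ge0\}$, with $g(x)=\gamma+\beta^\top x-\alpha\|x\|^2$ and $\alpha\ge0$.
\end{assumption}

For $m\ge M$, define
\[
\Phi_i(x,y)\triangleq\|y-y_i+a(x-x_i)\|,\qquad
F_m(x)\triangleq\{y\mid \forall i\in[N],\ \Phi_i(x,y)\le m\|x-x_i\|\}.
\]
An \emph{$m$-trajectory} is a Lipschitz curve with $\dot x\in F_m(x)$. The trajectories of $f$ are $M$-trajectories, so any $m$-trajectory can be prolonged by following $f$. As in~\cite{KTO}, the worst-case RoA is
\[
X_0^\star(m)\triangleq\left\{x_0\ \middle|\ \begin{array}{l}\text{every $m$-trajectory on $[0,T]$ starting at $x_0$}\\ \text{stays in $X$ and ends in $X_T$}\end{array}\right\}.
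\]
This set shrinks as $m$ increases, and $X_0^\star(M)$ is contained in the finite-horizon RoA of $f$.

\begin{problem}\label{pb}
The input consists of $D$, $a$, $M$, $T$, $X$, $X_T$, a point $x_0$ interior to $X$, and $\eps\in(0,1/2]$. All numbers are rational, with total bit length $L$. Return one true statement among
\[
\text{``}x_0\in X_0^\star(M)\text{''}\qquad\text{and}\qquad\text{``}x_0\notin X_0^\star((1+\eps)M)\text{''}.
\]
\end{problem}

An algorithm for Problem~\ref{pb} is thus a membership test for an inner approximation of $X_0^\star(M)$, whose conservatism is no worse than overestimating $M$ by a factor $1+\eps$. No margin is taken on $X$, $X_T$ or $T$.

\subsection{Main results}

In the statements below, $C$ depends only on $\bar a$. Note that $L\ge nN$.

\begin{theorem}\label{thm:ptas}
Under Assumptions~\ref{asm:data} and~\ref{asm:sets}, a deterministic algorithm solves Problem~\ref{pb} in time
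\[
\left(\frac{L+MT}{\eps}\right)^{C}\min\left\{\left(\frac1\eps\right)^{Cn},\ \left(\frac N\eps\right)^{C\eps^{-2}\log(1/\eps)}\right\}.
\]
\end{theorem}

\begin{theorem}\label{thm:sdp}
Under the same assumptions, suppose that $n\ge C\eps^{-2}\log(N/\eps)$. Then Problem~\ref{pb} is solved in time $(L+MT)^C$ by semidefinite feasibility problems whose LMIs have order $n+2$. In particular, whatever the horizon, one may take $\eps=O(\sqrt{\log(nN)/n})$ when this value is at most $1/2$.
\end{theorem}

\begin{theorem}\label{thm:hard}
There is $c>0$ such that the following holds, even for $a=0$, $y_i=0$, $M=1$, $T\le2$ and $X=X_T$ the unit ball.
\begin{enumerate}
\item[(i)] Problem~\ref{pb} is NP-hard on instances with $N\le4n$ and $\eps\ge c/\sqrt n$.
\item[(ii)] Under the Gap Exponential Time Hypothesis (Gap-ETH), for every sufficiently small fixed $\eps$, no algorithm solves Problem~\ref{pb} in time $O(L^{c\eps^{-2}/\log(1/\eps)})$.
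\end{enumerate}
\end{theorem}

Hence, when $N$ is polynomial in $n$, no polynomial-time method improves the accuracy guaranteed by Theorem~\ref{thm:sdp} by more than a factor $O(\sqrt{\log n})$, unless $\mathrm P=\mathrm{NP}$.

\begin{remark}
These results concern computation. They do not reduce the amount of data needed for $X_0^\star(M)$ to be large. Moreover, as in~\cite{KTO}, a trajectory of the inclusion need not come from a time-invariant Lipschitz field. A positive answer holds for all such fields consistent with the data, while a negative answer refers to the inclusion.
\end{remark}

\subsection{Illustration on a toy example}\label{sec:toy}

Let $n\ge2$, $a=0$, $M=1$, $x_0=0$, and let $X=X_T$ be the unit ball. Take unit vectors $x_i$, with $y_i=0$, and set
\[
\theta\triangleq\min_{\|u\|=1}\max_{i\in[N]}x_i^\top u<1,\qquad
\cT(\theta)\triangleq\int_0^1\frac{dr}{\sqrt{1+r^2-2\theta r}}.
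\]
The function $\cT$ is increasing. The inclusion reads $\|\dot x\|\le m\min_i\|x-x_i\|$, and
\[
\min_i\|x-x_i\|^2\le1+\|x\|^2-2\theta\|x\|,
\]
with equality along the ray spanned by a minimiser $u$. The fastest exit from the ball follows this ray, so
\begin{equation}\label{eq:toy}
0\in X_0^\star(m)\iff mT\le\cT(\theta).
\end{equation}

Suppose now that the state could also move along a fictitious axis, orthogonal to all the data. It would then exit in time $\cT(0)$. For the samples $\pm e_j$, one has $\theta=1/\sqrt n$, so this extra freedom changes the exit time by only $O(1/\sqrt n)$. The next section shows that one fictitious axis makes the general problem convex, and that it can be imitated inside $\R^n$ when $n\gg\log N$.

\section{The optimisation framework}\label{sec:opt}

We rescale time so that $M=1$, and set $\Lambda\triangleq3+\bar a$. The letter $C$ denotes constants depending only on $\bar a$. We take $1/\eps$ to be an integer larger than a suitable such constant, and we prove the guarantee with $1+C\eps$ in place of $1+\eps$. Dividing $\eps$ by a constant then gives the stated results. We write $\poly$ for a fixed polynomial in $L$, $T$ and $1/\eps$.

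If $x_0=x_i$ and $y_i=0$ for some $i$, Gr\"onwall's inequality shows that the only trajectory from $x_0$ is constant. This trivial case is excluded from now on.

Convex programs are solved by the ellipsoid method with exact separation~\cite[Chapter~3]{GLS}, in the following form.
\begin{itemize}
\item[(E)] Consider rational linear inequalities, strict or not, and rational LMIs. Let $r\in(0,1)$. In time polynomial in their length and in $\log(1/r)$, one can either find a feasible point, or establish that the feasible set contains no ball of radius $r$ centred within $1/r$ of the origin.
\end{itemize}

\subsection{From trajectories to chains}

For a horizon $t\in(0,T]$, we cut $[0,t]$ into $W$ \emph{windows} of length $\tau$, and each window into $J$ steps of length $h$:
\[
W\triangleq\lceil t/\eps^7\rceil,\quad \tau\triangleq t/W,\quad J\triangleq N/\eps^6,\quad h\triangleq\tau/J,\quad K\triangleq WJ,\quad \mu\triangleq h/\eps=\eps^5\tau/N.
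\]
Thus $\tau\le\eps^7$, and $\tau\ge\eps^7/2$ whenever $W\ge2$. Define the $1$-Lipschitz functions
\[
\ell_i(x)\triangleq\sqrt{\|x-x_i\|^2+\mu^2\|y_i\|^2},\qquad \ell(x)\triangleq\min_i\ell_i(x).
\]
The velocities of a sequence $(p_k)$ are $v_k\triangleq(p_{k+1}-p_k)/h$. An \emph{$m$-chain} of horizon $t$ is a sequence $p_0=x_0,p_1,\dots,p_K$ such that
\[
\Phi_i(p_k,v_k)\le m\,\ell_i(p_k)\qquad\forall i\in[N],\ 0\le k<K.
\]
When $m\le2$, the bound $h\|y_i\|\le\eps\ell_i$ gives
\begin{equation}\label{eq:step}
\|v_k-y_i\|\le\Lambda\ell_i(p_k),\qquad\|p_{k+1}-p_k\|\le2\eps\,\ell_i(p_k).
\end{equation}
Each $\ell_i$ therefore changes by a factor in $[1-2\eps,1+2\eps]$ at each step, whence
\begin{equation}\label{eq:range}
2^{-K}\ell(x_0)\le\ell(p_k)\le2^K\ell(x_0),\qquad\|p_k-x_0\|\le2^K\ell(x_0).
\end{equation}
All horizons used below have polynomial bit length, so $2^{-\poly}\le\ell(x_0)\le2^{\poly}$.

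A \emph{test} is a pair $(t,g)$, where either $g$ is a constraint of $X$ and $t\in(0,T]$, or $g$ is a constraint of $X_T$ and $t=T$. A chain of horizon $t$ \emph{violates} the test if $g(p_K)<0$. A trajectory from $x_0$ violates it if $g(x(t))<0$. Let $m_0\triangleq1+2\Lambda\eps$.

\begin{lemma}\label{lem:tests}
One can compute in time $\poly$ a list of tests such that, if $x_0\notin X_0^\star(1)$, one of them is violated by an $m_0$-chain.
\end{lemma}
\begin{proof}
For $s\le1/(2\Lambda)$, every $1$-trajectory from $x_0$ satisfies $\|x(s)-x_0\|\le2s(\|y_1\|+\Lambda\|x_0-x_1\|)$. Since $x_0$ is a rational interior point, this yields a time $t_{\min}\ge2^{-\poly}$ before which $X$ cannot be left. Let $K_T$ be the value of $K$ for the horizon $T$, and let $t_j\triangleq T(1-1/K_T)^j$. The list consists of the tests $(T,g)$ for $X_T$, and of the tests $(t_j,g)$ for $X$ with $j\ge0$ and $t_j>t_{\min}$. It has polynomial size.

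Consider a $1$-trajectory from $x_0$, a horizon $t$, and $p_k=x(kh)$ for $k<K$. Let $\Delta$ be the maximum of $\|x(s)-p_k\|$ over $s\in[kh,(k+1)h]$. For every $i$, we have $\Delta\le h\|y_i\|+h\Lambda(\ell_i(p_k)+\Delta)$, so $\Delta\le2\eps\ell_i(p_k)$. On this interval,
\[
\Phi_i(p_k,\dot x(s))\le\|p_k-x_i\|+(1+|a|)\Delta\le m_0\ell_i(p_k).
\]
By convexity, we obtain an $m_0$-chain as soon as each $v_k$ is a mean of $\dot x$ over a subinterval of step $k$. If the trajectory ends outside $X_T$, it suffices to take $t=T$ and $p_K=x(T)$.

Suppose instead that it breaks a constraint $g$ of $X$. Let $t_e\triangleq\inf\{s\mid g(x(s))<0\}$, which lies in $[t_{\min},T)$. Take $t=t_j$ with $t_{j+1}\le t_e<t_j$. As $K\le K_T$, we have $t-h\le t_e$, and so $g(p_{K-1})\ge0$. Choose $t'\in(t_e,t]$ with $g(x(t'))<0$, and let $v_{K-1}$ be the mean of $\dot x$ over $[t-h,t']$. Then $x(t')$ lies on the segment $[p_{K-1},p_K]$. Since $g$ is concave, $g(p_K)<0$.
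\end{proof}

The passage from chains back to trajectories preserves the endpoints of each window exactly. This is why errors do not accumulate over the horizon.

\begin{proposition}\label{prop:realise}
Let $m\in[1,2]$, let $p_0,\dots,p_J$ be any points of $\R^n$, and set $\bar\ell\triangleq J^{-1}\sum_{k<J}\ell(p_k)$. Suppose that
\[
\Phi_i(p_k,v_k)\le m\,\ell_i(p_k)+\eps^5\bar\ell\qquad\forall i\in[N],\ 0\le k<J.
\]
Then an $(m+2\eps)$-trajectory joins $p_0$ to $p_J$ in time $\tau$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:realise}.
\end{proof}

A procedure \emph{solves} a test if it raises a flag whenever an $m_0$-chain violates the test, and only when a $(1+C\eps)$-trajectory does. We give two such procedures.

\subsection{A semidefinite program for high dimensions}

Set $b\triangleq1-ah\in(0,2)$ and $c_i\triangleq y_i+ax_i$, so that
\[
\Phi_i(p_k,v_k)=\|r_{ik}\|,\qquad r_{ik}\triangleq(p_{k+1}-bp_k)/h-c_i.
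\]
Once squared, the $N$ chain inequalities at step $k$ have the same quadratic part. We replace $\|p_k\|^2$ and $p_k^\top p_{k+1}$ with scalar variables $S_k$ and $G_k$. We fix $p_0=x_0$, $S_0=\|x_0\|^2$, $G_0=x_0^\top p_1$ and $m_1\triangleq m_0+2\eps$. The remaining variables are subject to
\begin{subequations}\label{eq:sdp}
\begin{align}
&\begin{pmatrix}I_n&p_k&p_{k+1}\\p_k^\top&S_k&G_k\\p_{k+1}^\top&G_k&S_{k+1}\end{pmatrix}\succeq0,\qquad1\le k<K,\label{eq:lmi}\\
&\frac{S_{k+1}-2bG_k+b^2S_k}{h^2}-\frac{2c_i^\top(p_{k+1}-bp_k)}{h}+\|c_i\|^2\notag\\
&\qquad\le m_1^2\left(S_k-2x_i^\top p_k+\|x_i\|^2+\mu^2\|y_i\|^2\right),\qquad i\in[N],\ 0\le k<K,\label{eq:lin}\\
&\gamma+\beta^\top p_K-\alpha S_K<0.\label{eq:end}
\end{align}
\end{subequations}
This is a moment relaxation that retains only the first moments and the traces of the second moments.

\begin{proposition}\label{prop:sdp}
If $n\ge C\eps^{-2}\log(N/\eps)$, a test is solved in time $\poly$ by applying (E) to~\eqref{eq:sdp}, with $r=2^{-\poly}$, and raising the flag when a feasible point is found.
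\end{proposition}
\begin{proof}
\emph{Step 1: a violating chain raises the flag.} Take a violating $m_0$-chain, and move $p_K$ by $\omega\triangleq\eps h2^{-K}\ell(x_0)$ in the direction of $-\nabla g(p_K)\ne0$. By~\eqref{eq:range}, the result is an $(m_0+\eps)$-chain. The value $g(p_K)$ has decreased by $\omega\|\beta\|$ if $\alpha=0$, and by at least $\alpha\omega^2$ otherwise.

With $S_k=\|p_k\|^2$ and $G_k=p_k^\top p_{k+1}$, constraint~\eqref{eq:lin} has slack at least $\eps4^{-K}\ell(x_0)^2$, and~\eqref{eq:end} has slack $2^{-\poly}$. Add a sufficiently small $\omega'=2^{-\poly}$ to $S_1,\dots,S_K$. The Schur complements in~\eqref{eq:lmi} become $\omega'I_2$. All variables and coefficients are bounded by $2^{\poly}$, so this point is the centre of a feasible ball of radius $2^{-\poly}$. Hence (E) finds a feasible point.

\emph{Step 2: a feasible point is a chain with one extra coordinate.} Given a feasible point, set
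\[
\xi_k\triangleq\sqrt{S_k-\|p_k\|^2},\qquad\eta_k\triangleq(\xi_{k+1}-b\xi_k)/h.
\]
Then $\xi_0=0$, and the Schur complements give $G_k-p_k^\top p_{k+1}\le\xi_k\xi_{k+1}$. Therefore~\eqref{eq:lin} implies
\begin{equation}\label{eq:lift}
\|r_{ik}\|^2+\eta_k^2\le m_1^2\left(\ell_i(p_k)^2+\xi_k^2\right).
\end{equation}

\emph{Step 3: a slowly turning axis.} We construct unit vectors $u_0,\dots,u_K$, orthogonal to $\nabla g(p_K)$, such that for all $i$ and all $k<K$,
\begin{equation}\label{eq:axis}
|u_k^\top(p_k-x_i)|\le\eps\|p_k-x_i\|,\qquad|u_{k+1}^\top r_{ik}|\le\eps\|r_{ik}\|,\qquad\|u_{k+1}-u_k\|\le\eps h.
\end{equation}
Let $B\triangleq4J/\eps^8$. Choose unit vectors $\nu_0,\nu_1,\dots$ in succession, with $\nu_j$ orthogonal to $\nabla g(p_K)$ and, for $j\ge1$, to $\nu_{j-1}$. We require $|\nu_j^\top z|\le\eps\|z\|/2$ for all vectors $z=p_k-x_i$ and $z=r_{ik}$ with $|k-jB|\le B$. There are at most $2N(2B+1)$ of them.

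A uniform unit vector $\nu$ in a subspace of dimension $n'$ satisfies $|\nu^\top z|>s\|z\|$ with probability at most $2e^{-n's^2/2}$~\cite[Lemma~2.2]{Ball}. Thus $\nu_j$ exists as soon as
\[
4N(2B+1)\,e^{-(n-2)\eps^2/8}<1.
\]
Since $B=4N/\eps^{14}$ does not depend on the horizon, this follows from the hypothesis on $n$.

If $W=1$, take $u_k=\nu_0$ for all $k$. Otherwise, set
\[
u_{jB+l}\triangleq\cos\Big(\frac{\pi l}{2B}\Big)\nu_j+\sin\Big(\frac{\pi l}{2B}\Big)\nu_{j+1},\qquad0\le l\le B.
\]
The first two inequalities in~\eqref{eq:axis} hold by the choice of $\nu_j$ and $\nu_{j+1}$. The third holds because $Bh=4\tau/\eps^8\ge2/\eps$.

\emph{Step 4: return to $\R^n$.} Let $\tilde p_k\triangleq p_k+\xi_ku_k$, so that $\tilde p_0=x_0$. We have
\[
\frac{\tilde p_{k+1}-b\tilde p_k}{h}-c_i=r_{ik}+\eta_ku_{k+1}+b\,\xi_k\frac{u_{k+1}-u_k}{h}.
\]
By~\eqref{eq:axis}, the last term has norm at most $2\eps\xi_k$, and
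\[
\|r_{ik}+\eta_ku_{k+1}\|^2\le(1+\eps)\left(\|r_{ik}\|^2+\eta_k^2\right),\qquad
\ell_i(\tilde p_k)^2\ge(1-\eps)\left(\ell_i(p_k)^2+\xi_k^2\right).
\]
Together with~\eqref{eq:lift}, this shows that $(\tilde p_k)$ is a $(1+C\eps)$-chain. Since $u_K\perp\nabla g(p_K)$, constraint~\eqref{eq:end} gives $g(\tilde p_K)=g(p_K)-\alpha\xi_K^2<0$. Applying Proposition~\ref{prop:realise} to each window and concatenating yields a violating $(1+C\eps)$-trajectory.
\end{proof}

\begin{remark}
Step~1 does not use the hypothesis on $n$. In every dimension, infeasibility of~\eqref{eq:sdp} for all the tests of Lemma~\ref{lem:tests} certifies $x_0$. Randomness appears only in the analysis.
\end{remark}

\subsection{A data-adapted graph for low dimensions}

In the remaining case, $n=O(\eps^{-2}\log(N/\eps))$, and a cost of $\eps^{-Cn}$ is affordable. A uniform grid is still too large, because its resolution would have to match the finest scale of the data. We use instead small grids at all scales, centred on approximate trajectories through the samples.

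The \emph{forward polygon} from $p\in\R^n$ is defined by
\[
\zeta_0^p\triangleq p,\qquad\zeta_{k+1}^p\triangleq\zeta_k^p+h\,y_{i(k)},\qquad0\le k<J,
\]
where $i(k)$ is the first index minimising $\ell_i(\zeta_k^p)$. Replacing each $y_i$ with $-y_i$ gives the \emph{backward polygon}. We set $\sigma(p)\triangleq J^{-1}\sum_{k<J}\ell(\zeta_k^p)$.

\begin{lemma}\label{lem:compare}
Let $q_0,\dots,q_{J'}$, with $J'\le J$, satisfy $\|(q_{k+1}-q_k)/h-y_i\|\le2\Lambda\ell_i(q_k)$ for all $i$ and $k<J'$. Let $\lambda\ge J^{-1}\sum_{k<J'}\ell(q_k)$. Then, for every $p$,
\[
\Delta\triangleq\max_{k\le J'}\|q_k-\zeta_k^p\|\le2\|q_0-p\|+4\Lambda\tau\lambda.
\]
The same holds with $-y_i$ and the backward polygon.
\end{lemma}
\begin{proof}
We have $\ell_{i(k)}(q_k)\le\ell(\zeta_k^p)+\Delta\le\ell(q_k)+2\Delta$. Summing the differences of velocities gives $\Delta\le\|q_0-p\|+2\Lambda\tau(\lambda+2\Delta)$. The claim follows from $4\Lambda\tau\le1/2$.
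\end{proof}

\noindent\textbf{Vertices.} Let $Z$ be the set of vertices of the forward and backward polygons from $x_0,x_1,\dots,x_N$. Let $\mathcal N$ be the set of points of norm at most $3$ in the lattice $(\eps^{15}/\lceil\sqrt n\rceil)\Z^n$. Every point of norm at most $2$ lies within $\eps^{15}$ of $\mathcal N$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so a volume comparison gives $|\mathcal N|\le\eps^{-16n}$. This set can be listed coordinate by coordinate. The vertex set is
\[
P\triangleq\{\zeta+s\nu\mid\zeta\in Z,\ \nu\in\mathcal N,\ s\in\mathcal S\},
\]
where $\mathcal S$ consists of the powers of two between $6\eps^{-7}\tau2^{-K}\ell(x_0)$ and $12\eps^{-7}\tau2^K\ell(x_0)$. Thus $x_0\in P$ and $|P|\le\eps^{-16n}\poly$.

\medskip
\noindent\textbf{Edges.} For $p,q\in P$ with $\sigma(p)>0$, consider the convex constraints
\begin{equation}\label{eq:edge}
h\sum_{k<J}v_k=q-p,\qquad\Phi_i(\zeta_k^p,v_k)\le m_0\ell_i(\zeta_k^p)+\rho\quad\forall i\in[N],\ k<J,
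\end{equation}
in the variables $v_0,\dots,v_{J-1}$. Eliminate $v_{J-1}$, and replace each right-hand side with a rational number between its values at $\rho=2\eps^6\sigma(p)$ and $\rho=3\eps^6\sigma(p)$. Draw an edge $p\to q$ if (E), with $r=2^{-\poly}$, finds a feasible point.

If~\eqref{eq:edge} is feasible at $\rho=\eps^6\sigma(p)$, the rational system contains a ball of radius $\eps^6\sigma(p)/J$, and the edge is drawn. Conversely, an edge implies feasibility at $\rho=3\eps^6\sigma(p)$.

\begin{proposition}\label{prop:graph}
In any dimension, a test is solved in time $\eps^{-Cn}\poly$ by raising the flag when a walk of exactly $W$ edges leads from $x_0$ to a vertex where $g<0$.
\end{proposition}
\begin{proof}
The running time follows from the bound on $|P|$.

\emph{Step 1: edges are trajectories.} Take a solution of~\eqref{eq:edge} with $\rho=3\eps^6\sigma(p)$, and let $p_k\triangleq p+h\sum_{l<k}v_l$. Since $\|v_k-y_{i(k)}\|\le\Lambda\ell(\zeta_k^p)+\rho$, we have $\|p_k-\zeta_k^p\|\le C\tau\sigma(p)$. It follows that $\bar\ell\ge\sigma(p)/2$, and that
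\[
\Phi_i(p_k,v_k)\le m_0\ell_i(p_k)+(C\tau+3\eps^6)\sigma(p)\le m_0\ell_i(p_k)+\eps^5\bar\ell.
\]
By Proposition~\ref{prop:realise}, an $(m_0+2\eps)$-trajectory joins $p$ to $q$ in time $\tau$. A flag therefore yields a violating trajectory.

\emph{Step 2: chains pass close to $Z$.} Take a violating $m_0$-chain. For $0\le j<W$, let $\lambda_j$ be the mean of $\ell(p_k)$ over $jJ\le k<(j+1)J$. Some $p_k$ in this window lies within $\lambda_j$ of a sample $x_i$. Apply Lemma~\ref{lem:compare} with $p=x_i$, going forwards and then backwards from $p_k$ to the ends of the window. Its hypothesis holds in both directions by~\eqref{eq:step}. Both $p_{jJ}$ and $p_{(j+1)J}$ are thus within $3\lambda_j$ of $Z$.

Set $s_j\triangleq\min(\lambda_{j-1},\lambda_j)$ for $1\le j<W$, and $s_W\triangleq\lambda_{W-1}$. Then
\begin{equation}\label{eq:near}
\mathrm{dist}(p_{jJ},Z)\le6\eps^{-7}\tau s_j,\qquad1\le j\le W.
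\end{equation}
For $W\ge2$, this follows from the above and $\tau\ge\eps^7/2$. For $W=1$, it follows from Lemma~\ref{lem:compare} with $p=x_0$.

\emph{Step 3: chains give walks.} Fix $j\in[W]$. By~\eqref{eq:range}, some $s\in\mathcal S$ lies between the right-hand side of~\eqref{eq:near} and its double. Every closed ball of radius $\eps^{15}s$ that contains $p_{jJ}$ then has its centre within $2s$ of $Z$, so it contains a vertex $\hat p_j\in P$. For $j=W$, we choose this ball in the half-space $\{x\mid\nabla g(p_K)^\top(x-p_K)\le0\}$, on which $g<0$ by concavity. We obtain
\[
\|\hat p_j-p_{jJ}\|\le24\eps^8\tau s_j\le\eps^7\tau s_j,\qquad g(\hat p_W)<0,
\]
and we set $\hat p_0\triangleq x_0$.

Now let $0\le j<W$ and $p=\hat p_j$. Lemma~\ref{lem:compare} gives $\|p_{jJ+k}-\zeta_k^p\|\le C\tau\lambda_j$, and hence $\sigma(p)\ge\lambda_j/2>0$. Adding a constant vector of norm at most $2\eps^7\lambda_j$ to the velocities of window $j$ makes their total displacement equal to $\hat p_{j+1}-\hat p_j$. These velocities satisfy~\eqref{eq:edge} with $\rho=(C\tau+2\eps^7)\lambda_j\le\eps^6\sigma(p)$. Thus $\hat p_j\to\hat p_{j+1}$ is an edge, and the flag is raised.
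\end{proof}

\subsection{Proof of Theorems~\ref{thm:ptas} and~\ref{thm:sdp}}

Solve all the tests of Lemma~\ref{lem:tests}. If no flag is raised, that lemma gives $x_0\in X_0^\star(1)$. If one is raised, a $(1+C\eps)$-trajectory violates a test. Prolonging it to time $T$ along $f$ shows that $x_0\notin X_0^\star(1+C\eps)$.

When $n\ge C\eps^{-2}\log(N/\eps)$, use Proposition~\ref{prop:sdp}. This takes time $\poly$, and proves Theorem~\ref{thm:sdp} because $1/\eps\le n\le L$. Otherwise, use Proposition~\ref{prop:graph}. In that case
\[
\eps^{-Cn}\le(N/\eps)^{C'\eps^{-2}\log(1/\eps)}
\]
for another constant $C'$, which completes the proof of Theorem~\ref{thm:ptas}.\hfill$\square$

\section{Computational limits}\label{sec:limits}

\subsection{Gap satisfiability}

Consider 3-SAT formulas on $n$ variables in which each clause has three distinct variables and each variable occurs in at most five clauses. Call a formula \emph{$\delta$-unsatisfiable} if every assignment falsifies at least $\delta n$ clauses. For some $\delta\in(0,1)$, distinguishing satisfiable from $\delta$-unsatisfiable formulas is NP-hard~\cite[Section~2.1]{Feige}.

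Gap-ETH~\cite{Dinur,MR} asserts that distinguishing satisfiable 3-SAT formulas with $O(n)$ clauses from those in which a constant fraction of the clauses must fail takes exponential time. The reductions to bounded occurrence~\cite{PY,Feige} have linear size. Under Gap-ETH, there are therefore $\delta,c_0>0$ for which the problem above cannot be solved in time $O(2^{c_0n})$.

We encode a formula as a norm maximisation problem over a polytope, a problem known to be hard to approximate~\cite{Brieden}. Here we need facet normals of equal length, and a trade-off between their number and the gap.

Identify assignments with points of $\{\pm1\}^n$. To each clause, associate a \emph{clause vector} supported on its variables, with entries of magnitudes $2,2,1$ and with the signs that falsify its literals. For a perfect square $\kappa\ge1$, let $\mathcal A$ consist of
\begin{itemize}
\item the vectors $3z$, where $z\in\Z^n$ and $\|z\|^2=\kappa$;
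\item the sums of $\kappa$ clause vectors with pairwise disjoint supports.
\end{itemize}
All of them have norm $3\sqrt\kappa$. Define
\[
R\triangleq\max\{\|u\|\mid\forall w\in\mathcal A,\ w^\top u\le3\kappa\}.
\]

\begin{lemma}\label{lem:gap}
Let $\kappa\le\delta n/280$. If the formula is satisfiable, then $R^2\ge n$. If it is $\delta$-unsatisfiable, then $R^2\le(1-\delta/20)n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\subsection{Toy example revisited: proof of Theorem~\ref{thm:hard}}

In the example of Section~\ref{sec:toy}, take as samples the rational unit vectors $w/(3\sqrt\kappa)$, $w\in\mathcal A$. Then $\theta=\sqrt\kappa/R$. By Lemma~\ref{lem:gap}, the satisfiable and $\delta$-unsatisfiable cases give, respectively,
\[
\theta\le\theta_0\triangleq\sqrt{\kappa/n}\qquad\text{and}\qquad\theta\ge\theta_1\triangleq(1+\delta/40)\theta_0.
\]
Both $\theta_0$ and $\theta_1$ lie in $[0,1/2]$, where $\cT\le2$ and $\cT'\ge2^{-5/2}>1/6$. Hence $\cT(\theta_1)-\cT(\theta_0)\ge\delta\theta_0/240$. By quadrature, compute a rational $T$ with
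\[
\cT(\theta_0)<T\le\cT(\theta_0)+\delta\theta_0/480.
\]
Then $T\le2$, and $(1+\eps)T\le\cT(\theta_1)$ for every $\eps\le c_1\sqrt{\kappa/n}$, where $c_1\triangleq\delta/960$.

By~\eqref{eq:toy}, a satisfiable formula gives $0\notin X_0^\star(1)$, while a $\delta$-unsatisfiable one gives $0\in X_0^\star(1+\eps)$. Any solution of Problem~\ref{pb} distinguishes the two cases.

For $\kappa=1$, we have $N\le2n+5n/3\le4n$, which proves (i).

For (ii), fix a small $\eps$. For large $n$, choose a perfect square $\kappa$ between $n\eps^2/c_1^2$ and $4n\eps^2/c_1^2$, so that $\kappa\le\delta n/280$. An integer vector with $\|z\|^2=\kappa$ has $\sum_j|z_j|\le\kappa$, and there are at most $2n$ clauses. Therefore
\[
N\le2^\kappa\binom{n+\kappa}{\kappa}+\binom{2n}{\kappa}\le2^{C_1n\eps^2\log(1/\eps)},
\]
where $C_1$ depends only on $\delta$. Up to a factor polynomial in $n$, the same bound holds for $L$ and for the time needed to write the instance. An algorithm running in time $O(L^E)$, $E\ge1$, would thus solve the gap problem in time $n^{O(1)}2^{C_1En\eps^2\log(1/\eps)}$. Gap-ETH forces $E\ge c_0/(C_1\eps^2\log(1/\eps))$.\hfill$\square$

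\begin{remark}
In the satisfiable case, the escaping trajectory is generated by the time-invariant $1$-Lipschitz field $x\mapsto(\min_i\|x-x_i\|)\,u$, which fits the data. Theorem~\ref{thm:hard} therefore also holds when the worst case is taken over time-invariant fields only.
\end{remark}

\section{Conclusion}

For ball and half-space constraints, membership in the worst-case finite-horizon RoA can be decided from noise-free Lipschitz data, up to any fixed inflation of the Lipschitz bound, in time polynomial in the input length and in $MT$. When the dimension is large compared with $\log N$, second-order moments are nearly exact. Otherwise, a graph adapted to the data has polynomial size. Under Gap-ETH, the resulting exponent is optimal up to logarithmic factors.

The constants have not been optimised, and no numerical performance is claimed. The best-case RoA of~\cite{KTO}, noisy samples, general nominal dynamics, and a matching algorithm for time-invariant fields are not covered here.

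\begin{thebibliography}{99}\small

\bibitem{KTO} O.~Khattabi, M.~Tacchi-B\'enard, and S.~Olaru, ``Convex computation of regions of attraction from data using Sums-of-Squares programming,'' arXiv:2507.14073, 2025.

\bibitem{TLJ} M.~Tacchi, Y.~Lian, and C.~N. Jones, ``Robustly learning regions of attraction from fixed data,'' \emph{IEEE Trans. Automat. Control}, vol.~70, 2025.

\bibitem{KTGO} O.~Khattabi, M.~Tacchi-B\'enard, M.~Gulan, and S.~Olaru, ``Data-driven approximation of regions of attraction via an LP-based selection of PWA Lyapunov functions,'' arXiv:2605.19961, 2026.

\bibitem{Djeumou} F.~Djeumou, A.~P. Vinod, E.~Goubault, S.~Putot, and U.~Topcu, ``On-the-fly control of unknown smooth systems from limited data,'' in \emph{Proc. American Control Conference}, 2021.

\bibitem{HK} D.~Henrion and M.~Korda, ``Convex computation of the region of attraction of polynomial control systems,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.

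\bibitem{KHJ} M.~Korda, D.~Henrion, and C.~N. Jones, ``Inner approximations of the region of attraction for polynomial dynamical systems,'' in \emph{Proc. IFAC NOLCOS}, 2013.

\bibitem{Liu} J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada, ``On the limits of sampling-based reachability: geometry, dynamics, and sample complexity,'' arXiv:2607.18606, 2026.

\bibitem{Haines} S.~Haines, J.~Loeppky, P.~Tseng, and X.~Wang, ``Convex relaxations of the weighted maxmin dispersion problem,'' \emph{SIAM J. Optim.}, vol.~23, 2013.

\bibitem{WX} S.~Wang and Y.~Xia, ``On the ball-constrained weighted maximin dispersion problem,'' \emph{SIAM J. Optim.}, vol.~26, 2016.

\bibitem{DT} Y.~Drori and M.~Teboulle, ``Performance of first-order methods for smooth convex minimization: a novel approach,'' \emph{Math. Program.}, vol.~145, 2014.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Math. Program.}, vol.~161, 2017.

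\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss, ``Extensions of Lipschitz mappings into a Hilbert space,'' \emph{Contemp. Math.}, vol.~26, 1984.

\bibitem{HP} S.~Har-Peled, ``A replacement for Voronoi diagrams of near linear size,'' in \emph{Proc. FOCS}, 2001.

\bibitem{DXCR} B.~Donald, P.~Xavier, J.~Canny, and J.~Reif, ``Kinodynamic motion planning,'' \emph{J. ACM}, vol.~40, 1993.

\bibitem{Filippov} A.~F. Filippov, ``Classical solutions of differential equations with multi-valued right-hand side,'' \emph{SIAM J. Control}, vol.~5, 1967.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Ball} K.~Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge University Press, 1997.

\bibitem{Feige} U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, 1998.

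\bibitem{Dinur} I.~Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC TR16-128, 2016.

\bibitem{MR} P.~Manurangsi and P.~Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{Proc. ICALP}, 2017.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. System Sci.}, vol.~43, 1991.

\bibitem{Brieden} A.~Brieden, ``Geometric optimization problems likely not contained in APX,'' \emph{Discrete Comput. Geom.}, vol.~28, 2002.

\end{thebibliography}

\appendix

\section{From chains to trajectories}\label{app:realise}

We keep the conventions of Section~\ref{sec:opt}. For a Lipschitz curve $z:[0,\tau]\to\R^n$, write
\[
d(t)\triangleq\min_i\|z(t)-x_i\|,\qquad\bar d\triangleq\frac1\tau\int_0^\tau d(t)\,dt,\qquad V\triangleq\operatorname*{ess\,sup}\|\dot z\|.
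\]
Inflating the Lipschitz bound gives a velocity margin $\eps d(t)$, which vanishes at the samples. The first lemma bounds its mean from below: a fast curve cannot stay close to finitely many points. The second lemma uses this mean margin to absorb errors.

\begin{lemma}\label{lem:speed}
Let $\rho\ge0$. If $\|\dot z-y_i\|\le\Lambda\|z-x_i\|+\rho$ for all $i$, then $\tau V\le11N\bar d+16\tau\rho$.
\end{lemma}
\begin{proof}
Since $\Lambda\tau\le1/16$, the claim is immediate when $V\le16(\Lambda\bar d+\rho)$. Assume the opposite. At some time, $z$ lies within $\bar d$ of a sample $x_i$. Hence, on the whole interval,
\[
\|\dot z-y_i\|\le\Lambda(\bar d+\tau V)+\rho\le V/8.
\]
It follows that $\|y_i\|\ge7V/8$, and that the component of $\dot z$ along $y_i$ is at least $3V/4$. The curve thus spends a time at most $16\bar d/(3V)$ in any ball of radius $2\bar d$. By Markov's inequality, $d(t)\le2\bar d$ during a time at least $\tau/2$. Therefore $\tau/2\le16N\bar d/(3V)$.
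\end{proof}

\begin{lemma}\label{lem:correct}
Let $m\in[1,3]$. If $\Phi_i(z,\dot z)\le m\|z-x_i\|+\eps^4\bar d$ for all $i$, then an $(m+\eps)$-trajectory joins $z(0)$ to $z(\tau)$ in time $\tau$.
\end{lemma}
\begin{proof}
If $\bar d=0$, take $z$ itself. Otherwise, let $s\triangleq\eps^2\bar d$, $I\triangleq\{t\mid d(t)\ge s\}$ and $w\triangleq\dot z-f(z)$. Using the sample nearest to $z(t)$,
\[
\|w\|\le\Phi_i(z,\dot z)+\Phi_i(z,f(z))\le4d(t)+\eps^2s,
\]
so $\|w\|\le5s$ outside $I$. Moreover, $\int_Id\ge\tau(\bar d-s)\ge\tau\bar d/2$. The function $\phi\triangleq\mathbf 1_I\,d/\int_Id$ therefore has integral $1$ and satisfies $\phi\le2d/(\tau\bar d)$.

For a vector $v$ with $\|v\|\le10\tau s$, let $x$ solve
\[
\dot x=f(x)+\mathbf 1_Iw+\phi\,v,\qquad x(0)=z(0).
\]
The error $e\triangleq x-z$ obeys $\dot e=f(x)-f(z)-\mathbf 1_{I^c}w+\phi v$. Since $f$ is $\Lambda$-Lipschitz and $\Lambda\tau\le1/4$, we have $\sup\|e\|\le\frac14\sup\|e\|+15\tau s$. Hence
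\[
\sup\|e\|\le20\tau s,\qquad\|e(\tau)-v\|\le10\tau s.
\]
The continuous map $v\mapsto v-e(\tau)$ thus sends the ball of radius $10\tau s$ into itself. By Brouwer's theorem, we can choose $v$ such that $e(\tau)=0$.

Outside $I$, we have $\dot x=f(x)\in F_1(x)$. On $I$, we have $s\le d(t)$, and
\begin{align*}
\Phi_i(x,\dot x)&\le\Phi_i(z,\dot z)+\|f(x)-f(z)+ae\|+\phi\|v\|\\
&\le m\|x-x_i\|+\eps^2s+4\|e\|+20\eps^2d(t)\\
&\le m\|x-x_i\|+(21\eps^2+80\tau)\,d(t).
\end{align*}
On $I$, we also have $\|x-x_i\|\ge d(t)-20\tau s\ge d(t)/2$. The last term is therefore at most $\eps\|x-x_i\|$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:realise}.}
Let $z$ be the piecewise affine curve with $z(kh)=p_k$, and let $\rho\triangleq\eps^5\bar\ell$. During step $k$,
\[
\|z(t)-p_k\|\le hV\le\mu V,\qquad\|y_i\|\le V+\Lambda\ell_i(p_k)+\rho.
\]
Insert these bounds in $\ell_i(p_k)\le\|p_k-x_i\|+\mu\|y_i\|$, and absorb the term $\mu\Lambda\ell_i(p_k)$ on the left. This gives
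\begin{equation}\label{eq:absorb}
\ell_i(p_k)\le(1+\eps/2)\left(\|z(t)-x_i\|+2\mu V+\mu\rho\right).
\end{equation}
Minimising over $i$ and averaging over $t$ yields $\bar\ell\le2\bar d+4\mu V+2\mu\eps^5\bar\ell$, so $\bar\ell\le3\bar d+6\mu V$. With~\eqref{eq:absorb} and the hypothesis, we obtain
\[
\Phi_i(z,\dot z)\le\Phi_i(p_k,v_k)+|a|\mu V\le(m+\eps)\|z-x_i\|+\rho',\qquad\rho'\triangleq C(\eps^5\bar d+\mu V).
\]
Lemma~\ref{lem:speed} now gives $\tau V\le11N\bar d+16C\tau(\eps^5\bar d+\mu V)$, and hence $\tau V\le24N\bar d$. Since $\mu=\eps^5\tau/N$, it follows that $\mu V\le24\eps^5\bar d$, and so $\rho'\le\eps^4\bar d$. Lemma~\ref{lem:correct}, applied with $m+\eps$, provides the required trajectory.\hfill$\square$

\section{The polytope of a formula}\label{app:gap}

\noindent\textbf{Proof of Lemma~\ref{lem:gap}.}
Let $u\in\{\pm1\}^n$ be a satisfying assignment. For an integer vector $z$ with $\|z\|^2=\kappa$, we have $z^\top u\le\sum_j|z_j|\le\kappa$. Each clause vector has scalar product at most $3$ with $u$, because at least one of its three terms is negative. Thus $u$ is feasible, and $R^2\ge n$.

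Now suppose that the formula is $\delta$-unsatisfiable, and let $u\in\R^n$ be feasible.

\emph{Large coordinates.} Every integer vector with $\|z\|^2\le\kappa$ satisfies $z^\top u\le\kappa$. Indeed, it can be completed to squared norm $\kappa$ by entries $\pm1$ placed outside its support, with the signs of $u$. In particular, fewer than $\kappa$ coordinates satisfy $|u_j|>1$. Taking $z=\pm\sqrt\kappa\,e_j$ also gives $|u_j|\le\sqrt\kappa$.

For the coordinates with $|u_j|\ge2$, put $z_j\triangleq\mathrm{sign}(u_j)\lfloor|u_j|/2\rfloor$. Then
\[
z_j^2\le\kappa/4,\qquad z_ju_j\ge2z_j^2,\qquad u_j^2\le16z_j^2.
\]
If $\sum z_j^2>\kappa/2$, some partial sum lies in $(\kappa/2,3\kappa/4]$. The corresponding vector has $z^\top u>\kappa$, a contradiction. These coordinates therefore contribute at most $8\kappa$ to $\|u\|^2$. Those with $1<|u_j|<2$ contribute at most $4\kappa$.

\emph{Small coordinates.} Among the clause vectors $w$ with $w^\top u>3$, no $\kappa$ have pairwise disjoint supports. A maximal disjoint subfamily involves fewer than $3\kappa$ variables, and every such clause contains one of them. There are thus at most $15\kappa$ such clauses.

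The assignment given by the signs of $u$, with zero counted as positive, falsifies at least $\delta n$ clauses. For each of them, $w^\top u=2|u_{j_1}|+2|u_{j_2}|+|u_{j_3}|$. At least $\delta n-15\kappa$ of them have $w^\top u\le3$, and so contain a variable with $|u_j|\le3/5$. As each variable occurs at most five times, at least $(\delta n-15\kappa)/5$ coordinates satisfy $u_j^2\le1/2$.

Combining the two estimates with $\kappa\le\delta n/280$ gives
\[
\|u\|^2\le n+12\kappa-\frac{\delta n-15\kappa}{10}\le\Big(1-\frac\delta{20}\Big)n.
\]
\hfill$\square$

\end{document}
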